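# A Note on the Nadaraya-Watson Estimate of a Distribution Function as a Sum of Signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Faugeras, 2026: Nadaraya-Watson regression of $i/(n+1)$ on the order statistics estimates a $\beta$-Hölder cumulative distribution function (cdf), $\beta>1$, with error $O(h^{\beta\wedge2})+O_p(n^{-1/2})$ at a point of positive density, when $h\to0$ and $nh\to\infty$. The kernel is a symmetric, square-integrable probability density on $[-1,1]$. Given the distances of the observations to the evaluation point, the estimator is an affine function of independent signs, so it suffices to bound one mean and one variance. Square integrability is used in the original proof but omitted from the original statement. We show that it can be weakened, though not dropped.

2020 *Mathematics Subject Classification.* 62G05, 62G08, 62G20, 62G30.

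*Key words and phrases.* Distribution function estimation, Nadaraya-Watson estimator, order statistics, signed ranks, conditioning.

## 1. Introduction and outline

A smooth estimate of a cdf can be obtained by regressing the normalized ranks of a sample on the sample itself. Faugeras, 2026 develops this point of view and supports it with a rate of convergence for the Nadaraya-Watson smoother (his Theorem 3.4). The analysis is unusual because every response depends on the whole sample. His proof handles the regression errors by the Dvoretzky–Kiefer–Wolfowitz–Massart inequality, expands the cdf by Taylor's formula, and then expands ratios of localized empirical moments.

In this note, we replace these three steps by a counting identity. Sort the observations by their distance to the evaluation point $x$. To compare two observations, one then only needs to know on which side of $x$ the farther one lies. Every rank is therefore an affine function of the signs that record these sides. Conditioning on the distances fixes the kernel weights and leaves the signs independent, and Chebyshev's inequality finishes the proof.

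The argument covers all the bandwidths, smoothness indices and kernels covered by the original proof. It also gives a sharper conclusion, which compares the estimator with the empirical cdf. One hypothesis has to be made explicit: the original proof uses $\int K^2<\infty$, through the variance bound of its Proposition 3.3, although the statement does not list it. We list it, and we show that the statement is false if no condition of this kind is imposed.

Section 2 states the identity and discusses earlier work. Section 3 gives the rate of convergence, and Section 4 concludes. Appendix A, which the main proof does not use, determines the critical integrability exponent of the kernel. The proofs are collected in Appendix B.

## 2. The regression estimate of the cdf as a sum of signs

### 2.1. Basic sign representation

Consider $n$ independent observations $X_1,\dots,X_n$ with continuous cdf $F$, order statistics $X_{(1)}<\dots<X_{(n)}$ and empirical cdf $F_n$. Fix $x\in\mathbb R$, a bandwidth $h>0$, and an even kernel $K\ge0$ vanishing outside $[-1,1]$. The estimator under study is

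$$\hat F_0(x):=\frac{\sum_{i=1}^n \frac{i}{n+1}\,K\big((X_{(i)}-x)/h\big)}{\sum_{i=1}^n K\big((X_{(i)}-x)/h\big)}. \tag{1}$$

Let $Z_1,\dots,Z_n$ be the observations listed by increasing distance to $x$. Almost surely, these distances are positive and distinct. Set

$$D_j:=|Z_j-x|,\qquad S_j:=\operatorname{sgn}(Z_j-x),\qquad K_j:=K(D_j/h),\qquad w_j:=\frac{K_j}{\sum_i K_i},$$

and let $N:=\#\{j:D_j\le h\}$ be the number of observations in the window. If $\sum_iK_i=0$, we put $w_j=0$ and give $\hat F_0(x)$ an arbitrary value.

**Lemma 2.1.** *Let $c_j:=jw_j+\sum_{i>j}w_i$. Almost surely on the event $\{\sum_iK_i>0\}$,*

$$2(n+1)\hat F_0(x)=2nF_n(x)+1+T,\qquad\text{where } T:=\sum_{j=1}^n c_jS_j. \tag{2}$$

*The coefficients depend only on the distances, and*

$$0\le c_j\le 1+Nw_j\quad\text{for } j\le N,\qquad c_j=0\quad\text{for } j>N. \tag{3}$$

### 2.2. Discussion

The rate can be read off from (2).

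1. The term $F_n(x)$ contributes the error $n^{-1/2}$, whatever the bandwidth.
2. The sum $T$ involves about $nh$ signs, with coefficients of order one on average. Its fluctuation, of order $\sqrt{nh}$, contributes only $\sqrt{h/n}$.
3. A sign is biased only to the extent that the density differs at $x+D_j$ and $x-D_j$. This bias is at most of order $h^{(\beta\wedge2)-1}$, and so contributes $h^{\beta\wedge2}$.

**Remark 1.** *If $K$ is non-increasing on $[0,\infty)$, as the usual kernels are, then $jw_j\le w_1+\dots+w_j$, and so $0\le c_j\le1$. We do not assume this monotonicity.*

### 2.3. Related works

We have not found the representation (2) in the literature on cdf smoothing, but the devices behind it are classical.

- The estimator (1) and its rate are due to Faugeras, 2026, whose proof is the only one we know for this statement. The one ingredient we share with it is the consistency of the kernel density estimator (Rosenblatt, 1956, Parzen, 1962), which we reprove in (7) below.
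- Local polynomial smoothing of the empirical cdf is studied by Lejeune and Sarda, 1992 and Cheng and Peng, 2002. The closest estimators are those of Cattaneo, Jansson, and Ma, 2020, 2024, who regress $F_n(X_i)$ locally on $X_i$. Up to the factor $n/(n+1)$, (1) is the local constant fit of this kind. They point out that one cannot argue by conditioning on the covariates, and use U-statistics instead. Their main pointwise theorems give asymptotic normality under stronger assumptions, including a continuous kernel and $nh^2\to\infty$. Conditioning becomes useful again if one conditions on the distances alone.
- Ranking by absolute value and keeping the signs is the construction of Wilcoxon, 1945. That the sign of a sum or difference is decided by the term of larger modulus underlies the expression of Wilcoxon's statistic through pairwise averages (Tukey, 1949). Lemma 2.1 is an identity of the same type. Conditioning on absolute values to fix a random normalization is used by Efron, 1969 for Student's statistic. The conditional independence of the sorted signs is an instance of a basic property of induced order statistics, see Bhattacharya, 1974.

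## 3. The rate of the Nadaraya-Watson estimate

### 3.1. Preliminaries

We use the same smoothness class as Faugeras, 2026.

**Definition 3.1** (Hölder class). *Let $\beta,L>0$, and let $\ell$ be the integer with $\ell<\beta\le\ell+1$. We write $F\in\mathcal H(\beta,L)$ on an open interval $I$ if $F$ has $\ell$ derivatives on $I$ and $|F^{(\ell)}(s)-F^{(\ell)}(t)|\le L|s-t|^{\beta-\ell}$ for all $s,t\in I$.*

Throughout, $f:=F'$ and $\gamma:=\beta\wedge2=\min(\beta,2)$. The notation $Y_n=O(a_n)+O_p(b_n)$ means that $|Y_n|\le Ca_n+\xi_nb_n$, with a non-random constant $C$ and a sequence $\xi_n\ge 0$ bounded in probability. Such a statement is unaffected by events whose probability tends to zero.

### 3.2. Asymptotic analysis

**Theorem 3.2.** *Suppose that*

i) *$K$ is an even probability density vanishing outside $[-1,1]$, and $\int K^2<\infty$;*

ii) *$h\to0$ and $nh\to\infty$;*

iii) *$F\in\mathcal H(\beta,L)$ on an open interval containing $x$, for some $\beta>1$, and $f(x)>0$.*

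*Then*

$$\hat F_0(x)-F_n(x)=O(h^{\beta\wedge2})+O_p\big(\sqrt{h/n}\big), \tag{4}$$

*and consequently*

$$\hat F_0(x)-F(x)=O(h^{\beta\wedge2})+O_p(n^{-1/2}). \tag{5}$$

Equation (5) is the conclusion of Theorem 3.4 of Faugeras, 2026. The stochastic term in (4) is smaller by a factor $\sqrt h$, which also identifies the limit law.

**Corollary 3.3.** *Under the assumptions of Theorem 3.2, if $\sqrt n\,h^{\beta\wedge2}\to0$, then $\sqrt n\,(\hat F_0(x)-F(x))$ converges in distribution to $\mathcal N\big(0,F(x)(1-F(x))\big)$.*

## 4. Conclusion

Sorting by distance to $x$ turns a ratio built from correlated order statistics into a sum of conditionally independent signs. The cdf is never evaluated at the observations, so the proof needs no uniform bound on the empirical process and no Taylor expansion. Nor does it need expansions of localized moments. Smoothness enters through the single inequality (6) below, and one computation serves for all $\beta>1$. Our results are pointwise and in probability or in distribution. We do not address the mean square and uniform corollaries of Faugeras, 2026.

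## Appendix A. Supplementary discussion: the integrability of the kernel

A very singular kernel can give one observation so much weight that its sign alone spoils the rate. The representation (2) locates the exponent at which this happens.

**Proposition A.1.** *Let $\beta>1$, $L>0$, and $p:=2-1/\gamma\in(1,3/2]$.*

i) *Conclusion (5) of Theorem 3.2 remains true if $\int K^2<\infty$ is replaced by $\int K^p<\infty$.*

ii) *For each $q\in[1,p)$, there is an even probability density $K$ with support $[-1,1]$ and $\int K^q<\infty$ such that (5) fails for $h=n^{-1/(2\gamma)}$ and a Gaussian cdf $F\in\mathcal H(\beta,L)$ centred at $x$.*

Thus $\int K^{3/2}<\infty$ is enough for every $\beta>1$, whereas it is not enough that $K$ be a symmetric probability density with support $[-1,1]$.

## Appendix B. Proofs

*Proof of Lemma 2.1.* Let $R_i$ be the rank of $Z_i$ in the usual order, so that $(n+1)\hat F_0(x)=\sum_iw_iR_i$ because $K$ is even. The farther of two points decides their order: $\operatorname{sgn}(Z_i-Z_j)$ equals $S_i$ if $j<i$, and $-S_j$ if $j>i$. Hence

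$$2R_i-(n+1)=\sum_{j\ne i}\operatorname{sgn}(Z_i-Z_j)=(i-1)S_i-\sum_{j>i}S_j .$$

Adding $n-2nF_n(x)=\sum_jS_j$ gives

$$2R_i-2nF_n(x)-1=iS_i+\sum_{j<i}S_j .$$

Multiply by $w_i$ and sum over $i$ to get (2). The weights are non-negative, sum to one and vanish for $j>N$, which gives (3). □

*Proof of Theorem 3.2.* Below, $C$ denotes non-random constants and $n$ is large. For small $|t|$,

$$|f(x+t)-f(x)|\le C|t|^{\gamma-1}. \tag{6}$$

This is the Hölder condition if $\beta\le2$, and follows from the existence of $f'(x)$ if $\beta>2$.

*Step 1: the window.* For an integrable $g\ge0$ vanishing outside $[-1,1]$, put $A(g):=(nh)^{-1}\sum_ig((X_i-x)/h)$. Then

$$\mathrm E[A(g)]=\int g(u)f(x+hu)\,du\to f(x)\int g,\qquad \operatorname{Var}[A(g)]\le\frac{\mathrm E[A(g^2)]}{nh}. \tag{7}$$

Chebyshev's inequality for $g=\mathbb 1_{[-1,1]}$ and $g=K$, and Markov's inequality for $g=K^2$, give

$$\frac N{nh}\xrightarrow{P}2f(x),\qquad \frac{\sum_jK_j}{nh}\xrightarrow{P}f(x),\qquad \sum_jK_j^2=O_p(nh). \tag{8}$$

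In particular, with probability tending to one, (2) holds and $N\le3f(x)nh$.

*Step 2: the signs.* Let $\mathcal D$ be the $\sigma$-field generated by $|X_1-x|,\dots,|X_n-x|$. The pairs $(|X_i-x|,\operatorname{sgn}(X_i-x))$ are i.i.d., and the sorting permutation is $\mathcal D$-measurable. So, given $\mathcal D$, the $c_j$ are constants and the $S_j$ are independent. For $j\le N$, (6) and $f(x)>0$ give

$$\big|\mathrm E[S_j\mid\mathcal D]\big|=\frac{|f(x+D_j)-f(x-D_j)|}{f(x+D_j)+f(x-D_j)}\le Ch^{\gamma-1}.$$

By (3), we have $\sum_jc_j\le2N$, and therefore $|\mathrm E[T\mid\mathcal D]|\le CNh^{\gamma-1}$. Again by (3),

$$\operatorname{Var}[T\mid\mathcal D]\le\sum_jc_j^2\le 2N+2N^2\sum_jw_j^2=:V .$$

Conditional Chebyshev gives $\mathbb P\big(|T-\mathrm E[T\mid\mathcal D]|>M\sqrt V\big)\le M^{-2}$ for all $M>0$. Since (2) implies $|\hat F_0(x)-F_n(x)|\le(1+|T|)/(2n)$, and $N\le 3f(x)nh$ with probability tending to one,

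$$\hat F_0(x)-F_n(x)=O(h^\gamma)+O_p\Big(\frac{1+\sqrt V}{n}\Big). \tag{9}$$

By (8), $\sum_jw_j^2=O_p(1/(nh))$, so $V=O_p(nh)$. As $nh\to\infty$, this proves (4). Finally, $F_n(x)$ has mean $F(x)$ and variance at most $1/(4n)$, which gives (5). □

*Proof of Corollary 3.3.* By (4), $\sqrt n\,(\hat F_0(x)-F_n(x))\to0$ in probability. Apply the central limit theorem to the binomial variable $nF_n(x)$. □

*Proof of Proposition A.1.* i) The first limit in (8) does not involve $K$. Applying (7) to $g=K\wedge1$ and to $g=K^p$ shows that $\sum_jK_j\ge\delta nh$ with probability tending to one, for some $\delta>0$, and that $\sum_jK_j^p=O_p(nh)$. So (9) still holds. Since $p\le2$,

$$\Big(\sum_jK_j^2\Big)^{1/2}\le\Big(\sum_jK_j^p\Big)^{1/p},$$

whence $\sqrt V=O_p((nh)^{1/p})$. Put $\theta:=1/(2\gamma-1)\in(0,1)$, so that $1/p=\gamma\theta$ and $1-1/p=(1-\theta)/2$. For some $\xi_n\ge0$ bounded in probability, the last term in (9) is at most

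$$\xi_n\frac{(nh)^{1/p}}n=(h^\gamma)^\theta\big(\xi_n^{1/(1-\theta)}n^{-1/2}\big)^{1-\theta}\le h^\gamma+\xi_n^{1/(1-\theta)}n^{-1/2}.$$

Conclusion (5) follows as before.

ii) Choose $a$ with $1/p<a<1/q$, and then $b$ with $1/(ap)<b<1$. The kernel

$$K(u):=\tfrac{1-a}{2}\,(1-|u|)^{-a}\quad\text{for }|u|<1,\qquad K(u):=0\quad\text{otherwise},$$

is an even probability density with $\int K^q<\infty$. Let $F$ be Gaussian with mean $x$ and variance large enough that $F\in\mathcal H(\beta,L)$ on $\mathbb R$. For $h=n^{-1/(2\gamma)}$, we have $h^\gamma=n^{-1/2}$ and $nh=n^{p/2}\to\infty$. Thus (5) would say that $\sqrt n\,(\hat F_0(x)-F(x))$ is bounded in probability.

The number of $j$ with $1-(nh)^{-b}<D_j/h<1$ is binomial, with mean asymptotic to $2f(x)(nh)^{1-b}\to\infty$. Hence, with probability tending to one, $N\ge1$ and

$$K_N\ge\tfrac{1-a}2(nh)^{ab}=\tfrac{1-a}2\,n^{abp/2}.$$

Now $c_N=NK_N/\sum_jK_j$, and $\sum_jK_j/N=O_p(1)$ by (7) and the first limit in (8). Since $abp>1$, it follows that $c_N/\sqrt n\to\infty$ in probability.

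As $F(x)=1/2$ and $2nF_n(x)=n-\sum_jS_j$, identity (2) reads

$$2(n+1)\big(\hat F_0(x)-F(x)\big)=\sum_{j=1}^n(c_j-1)S_j .$$

By the symmetry of $F$, the signs are independent and fair given $\mathcal D$. Whatever the other signs are, at least one of the two values of $S_N$ makes the right-hand side at least $|c_N-1|$ in absolute value. Therefore, for every $M$,

$$\liminf_{n\to\infty}\ \mathbb P\big(\sqrt n\,|\hat F_0(x)-F(x)|>M\big)\ge\tfrac12,$$

and (5) fails. □
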